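# Competing Principals in a Rumor Propagation Graphon Game with Cheap Regulation: Polarization and a Sharp Threshold for Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the duo-principal Stackelberg graphon game of Liu and Dayanıklı, in which two principals commit to advertising and reward schedules to promote opposing news among strategic agents. We assume agent-independent rates, uncapped advertising, bounded rewards from a fixed finite-dimensional family, and a slack bound on communication levels. When the cost of regulation is sufficiently small, existence of a pure equilibrium is governed by a universal constant $\rho_*\in[13,43)$. If the rates at which agents lose interest in the two news items differ by a factor of at most $\rho_*$, there is exactly one equilibrium, for every graphon, horizon and choice of meeting intensities. As the cost vanishes, this equilibrium splits opinion evenly at every position in the network, while neither principal's spending tends to zero. If the factor exceeds $\rho_*$, uninterested agents never return, and the horizon is long, then no pure equilibrium exists at small cost, on any graphon.

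## I. Introduction

Public opinion is often the target of several campaigns at once. Each can advertise to the whole population and pay individuals to pass on its message, and the individuals then decide how much to communicate. To predict the outcome, one needs to know whether the campaigns have an equilibrium, whether it is unique, and what it does to opinion.

Graphon games describe large populations of strategic agents on a network. Their finite-state version was developed in [3] and applied to rumors in [2]. Liu and Dayanıklı [1] added two competing principals and defined the duo-principal Stackelberg graphon game equilibrium (DSGE). For a fixed policy of one principal, they proved existence of the agents' equilibrium on short horizons. They observed numerically that competition divides the population abruptly, and they left existence and uniqueness of the DSGE open.

The available equilibrium results rely on structure that this game lacks. The advertising duopoly of [4] is static. The leader–follower graphon games of [5] are linear-quadratic and have one leader. In the dynamic influence game of [6], individuals are not strategic and the payoffs are concave. Here each principal's cost depends on the solution of a nonlinear forward-backward system and need not be convex in her own policy. Nonconvexity is a known obstacle to existence in multi-leader games [7].

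We answer the question of [1] when regulation is cheap relative to what is at stake, under Assumption 1 below. There are three contributions.

1. We prove existence and global uniqueness of the DSGE on arbitrary horizons and graphons, provided the two rates of losing interest have ratio at most a universal constant $\rho_*$. The equilibrium is exact, for each sufficiently small positive cost.
2. We show that $\rho_*$ cannot be increased. Above it, on long horizons without return of uninterested agents, no DSGE exists at small cost, although a strict local equilibrium still does.
3. Below the threshold we prove the division of opinion observed in [1], with a rate, and identify the limiting policies and costs.

We are not aware of an earlier existence and uniqueness theorem for competing leaders in a nonlinear dynamic graphon game.

Several ingredients are classical. The advertising terms are of Lanchester type, and their steady state is the proportional rule of a Tullock contest [8], [9]. Such contests also arise in one-shot seeding of rival cascades [10]. The principals' game is strategically zero-sum in the sense of Moulin and Vial [11], and we separate fast and slow variables as in singular perturbation theory [12]. The work lies in obtaining second-order estimates through the agents' equilibrium that are uniform in the cost, and in the global analysis of a nonconcave limit problem.

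Section II recalls the model. Section III states the results and analyzes the limit problem. Section IV studies the agents' response, and Section V solves the principals' game. Section VI concludes, and the Appendix bounds $\rho_*$.

## II. Duo-Principal Model

### A. Minor Agents' Model

**States and transitions.** Agents are indexed by $x\in[0,1]$. An agent is uninformed ($S$), spreads one of two news items ($K$ or $I$), or is uninterested ($R$). Principal $j\in\{K,I\}$ favors state $j$. She commits to a policy $\lambda_j=(\phi_j,\psi_j)\in\Phi\times\Psi$, consisting of a reward and an advertising rate, both functions on $[0,T]$. An agent with communication level $\alpha\in[0,\bar A]$ jumps at the rates

$$
\begin{aligned}
&S\to K:\ \beta_S\alpha Z_K+\psi_K, && S\to I:\ \beta_S\alpha Z_I+\psi_I,\\
&I\to K:\ \beta_I\alpha Z_K+\psi_K, && K\to I:\ \beta_K\alpha Z_I+\psi_I,\\
&K\to R:\ \mu_K,\quad I\to R:\ \mu_I, && R\to S:\ \eta .
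\end{aligned}
$$

**Game setup.** The graphon $w:[0,1]^2\to[0,1]$ is symmetric and Borel. Write $(Wf)(x)=\int w(x,y)f(y)\,dy$ and $\langle f\rangle=\int f\,dx$. Let $p_j^x(t)$ be the probability that agent $x$ is in state $j$, and let $\alpha_j^x(t)$ be her control there. The aggregates are $Z_j=W(\alpha_jp_j)$ for $j=K,I$. Each agent minimizes the expected integral over $[0,T]$ of

$$\tfrac12(1-\alpha)^2-\phi_K\alpha\mathbf 1_K-\phi_I\alpha\mathbf 1_I .$$

**Definition 1.** A *graphon game Nash equilibrium* (GGNE) is a jointly measurable feedback profile in which every agent acts optimally against the induced aggregates. We identify profiles that give the same $p$ and, for almost every $t$, the same $Z$.

### B. Principals' Problem

A pair of policies is *admissible* if it has a GGNE. We fix any rule that selects a GGNE, possibly at random, for each admissible pair. Our results do not depend on this rule. Put $P_j=\langle p_j\rangle$ and $F=\int_0^T(P_K-P_I)\,dt$, taking an expectation if the selection is random. With $\|\cdot\|$ the norm of $L^2(0,T)$ and $c>0$ the cost of regulation, the principals minimize

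$$\mathcal J_K=c\|\lambda_K\|^2-F,\qquad \mathcal J_I=c\|\lambda_I\|^2+F .$$

**Definition 2.** A *DSGE* is an admissible pair at which neither principal can lower her cost by a unilateral change to another admissible pair. A *coarse correlated equilibrium* is a distribution on admissible pairs, with integrable costs, at which neither can lower her expected cost by switching to a fixed policy. Mixed equilibria are a special case.

Throughout we use the scaled variables

$$\varepsilon=\sqrt c,\qquad a=\varepsilon\psi_K,\qquad b=\varepsilon\psi_I,\qquad \sigma=a+b .$$

Up to terms that she does not control, principal $K$ maximizes, and principal $I$ minimizes,

$$L=F-\|a\|^2+\|b\|^2-\varepsilon^2\|\phi_K\|^2+\varepsilon^2\|\phi_I\|^2. \tag{1}$$

Thus a DSGE is a saddle point of $L$.

## III. Main Theoretical Results

**Assumption 1.**

(i) The rates $\beta_S,\beta_K,\beta_I,\eta\ge0$ and $\mu_K,\mu_I>0$ are constants. The initial laws are Borel in $x$, with $p_R^x(0)<1$.

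(ii) $\Phi=\{\sum_{i=1}^Jy_i\chi_i: y\in[0,\bar\phi]^J\}$, where the $\chi_i$ are nonnegative, Lipschitz, linearly independent and sum to one. Moreover $\bar A>1+\bar\phi$.

(iii) $\Psi$ consists of all nonnegative functions in one of the following classes: Lipschitz, continuous, or square-integrable.

Part (ii) covers constant rewards, which are used in the computations of [1], and piecewise linear rewards on any fixed grid. Define

$$\mu=\frac{\mu_K+\mu_I}2,\quad \delta=\frac{\mu_I-\mu_K}2,\quad \kappa=\frac{|\delta|}{\mu}<1,\quad \rho=\frac{1+\kappa}{1-\kappa}=\max\Big\{\frac{\mu_K}{\mu_I},\frac{\mu_I}{\mu_K}\Big\}.$$

We call $n=1-p_R$ the *audience* and set $N=\langle n\rangle$. The reference audience and effort are

$$\dot n_*=\eta(1-n_*)-\mu n_*,\quad n_*(0)=n(0),\qquad N_*=\langle n_*\rangle,\quad \sigma_*=\sqrt{N_*},\quad a_*=\sigma_*/2 .$$

The function $a_*$ is smooth and positive on $[0,T]$.

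**Theorem 1 (Threshold for existence and uniqueness).** *There is a universal constant $\rho_*\in[13,43)$ such that the following holds under Assumption 1. The constants $c_0>0$ and $C$ may depend on all data except $c$.*

*(i) If $\rho\le\rho_*$, then for every $T$ and all $c<c_0$ there is exactly one DSGE. It is also the only coarse correlated equilibrium. Its policies are Lipschitz, satisfy $\psi_j\le C/\sqrt c$, and induce a unique GGNE.*

*(ii) If $\rho>\rho_*$ and $\eta=0$, there is $T_0$, depending only on $\mu_K$ and $\mu_I$, such that for every $T\ge T_0$ and all $c<c_0$ there is no DSGE.*

For functions of $(t,x)$, we write $|\cdot|$ for the supremum over $x$ and $\|\cdot\|_q$ for the $L^q(0,T)$ norm of that supremum.

**Theorem 2 (Polarization).** *In the equilibrium of Theorem 1(i), for $j=K,I$,*

$$\big\|p_j-\tfrac12n_*\big\|_2+\big\|\sqrt c\,\psi_j-\tfrac12\sqrt{N_*}\big\|+\Big|\mathcal J_j-\tfrac14\int_0^TN_*\,dt\Big|\le Cc^{1/4}.$$

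*If $\beta_I>\beta_K$ and $w$ is not almost everywhere zero, then $\phi_K\equiv\bar\phi$ and $\phi_I\equiv0$. The symmetric statement holds if $\beta_K>\beta_I$.*

The limiting division of opinion therefore does not depend on the graphon, the meeting intensities or the initial lead. When one item converts opponents faster, only its sponsor pays rewards.

Both theorems come from a scalar control problem. Suppose that $I$ plays $a_*$ and $\varepsilon$ is small. Principal $K$ can then hold a relative lead $m(t)\in[-1,1)$ in the audience by playing $a^m=a_*(1+m)/(1-m)$. This motivates defining, for measurable $m:[0,T]\to[-1,1]$,

$$\dot N^m=\eta(1-N^m)-(\mu-\delta m)N^m,\qquad N^m(0)=N(0),$$

$$\Gamma_\delta(m)=\int_0^T mN^m-\|a^m\|^2+\|a_*\|^2=\int_0^T\big[m(N^m-N_*)-N_*h(m)\big]. \tag{2}$$

Here

$$h(m)=\frac{m}{(1-m)^2}-m=\frac{m^2(2-m)}{(1-m)^2},\qquad h(1)=\infty.$$

The function $h$ decreases on $[-1,0]$, increases on $[0,1]$, and vanishes only at $0$. We identify controls that agree almost everywhere.

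**Theorem 3 (Equilibrium criterion).** *Let Assumption 1 hold.*

*(a) If $\Gamma_{|\delta|}(m)<0$ for all $m\ne0$, then the conclusions of Theorems 1(i) and 2 hold for all small $c$.*

*(b) If $\Gamma_{|\delta|}(m)>0$ for some $m$, then there is no DSGE for all small $c$.*

We prove Theorem 3 in Section V. To decide between its two cases, define for $r>0$ and $\kappa\in(0,1)$

$$V_\kappa(r)=\sup_{T'>0,\;m}\int_0^{T'}e^{-t}m_t\Big[re^{\kappa X_t}-\frac1{(1-m_t)^2}\Big]dt,\qquad X_t=\int_0^tm. \tag{3}$$

This function is nonnegative, convex in $r$, and at most $r/(1-\kappa)+1/4$. For $r=1$, integration by parts turns the integral into

$$e^{-T'}Q_\kappa(X_{T'})+\int_0^{T'}e^{-t}\big[Q_\kappa(X_t)-h(m_t)\big]dt,\qquad Q_\kappa(X)=\frac{e^{\kappa X}-1-\kappa X}{\kappa}.$$

Since $Q_\kappa$ is continuous and nondecreasing in $\kappa$, we have $V_\kappa(1)=0$ exactly when $\kappa\le\kappa_*$, for some constant $\kappa_*$. The Appendix shows that $6/7\le\kappa_*<21/22$. We set

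$$\rho_*=\frac{1+\kappa_*}{1-\kappa_*}\in[13,43).$$

**Proposition 1 (The limit problem).**

*(a) For every $m$, $\ \delta\int_0^Tm(N^m-N_*)\ge0$. If $\delta\le0$, then $\Gamma_\delta(m)<0$ for all $m\neq0$.*

*(b) If $\delta>0$ and $\kappa\le\kappa_*$, then $\Gamma_\delta(m)<0$ for all $m\ne0$.*

*(c) If $\delta>0$, $\kappa>\kappa_*$, $\eta=0$ and $T\ge T_0(\mu_K,\mu_I)$, then $\Gamma_\delta(m)>0$ for some $m$.*

*Proof.* The ratio $r=N^m/N_*$ is positive and satisfies

$$\dot r=\delta mr-\frac{\eta}{N_*}(r-1),\qquad r(0)=1. \tag{4}$$

(a) Let $\Omega(r)=r-1-\log r$, so that $0\le\Omega(r)\le(r-1)^2/r$. By (4) and $\dot N_*\le\eta$,

$$\delta\int_0^T mN_*(r-1)=N_*(T)\Omega(r_T)+\int_0^T\Big[\eta\frac{(r-1)^2}r-\dot N_*\Omega(r)\Big]\ge0 .$$

The second claim follows from (2), since $N^m=N_*$ when $\delta=0$.

(b) Write $V=V_\kappa$, and let $V'$ be its right derivative. We have $V(1)=0$. A small constant control with the sign of $r-1$, used for a short time, shows that $V(r)>0$ for $r\neq1$. Convexity gives $(r-1)V'(r)\ge V(r)$.

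In (3), use a constant control $m<1$ up to time $\tau$ and a nearly optimal control afterwards. Bound $V(re^{\kappa m\tau})$ below by the supporting line at $r$, and let $\tau\downarrow0$. This gives

$$m\big[r(1+\kappa V'(r))-1\big]-h(m)\le V(r). \tag{5}$$

Along (4), for almost every $t$,

$$\frac1\mu\frac{d}{dt}\big[N_*V(r)\big]\le N_*\Big[\kappa mrV'(r)-V(r)-\frac\eta\mu V(r)\Big].$$

Integrating and using (5), we obtain

$$\Gamma_\delta(m)+\frac1\mu N_*(T)V(r_T)+\frac\eta\mu\int_0^TN_*V(r)\le0 .$$

Suppose $\Gamma_\delta(m)\ge0$. Then $r_T=1$, and (5) is an equality almost everywhere. If $\eta>0$, the last integral vanishes, so $r\equiv1$. If $\eta=0$, equality in (5) forces $m$ to have the sign of $r-1$ wherever $r\ne1$. Then $(r-1)^2$ is nondecreasing, and again $r\equiv1$. In both cases (4) gives $m=0$.

(c) For $\eta=0$, the time change $t\mapsto\mu t$ turns $\Gamma_\delta$ into a positive multiple of the integral in (3) at $r=1$. Take a control for which that integral is positive and extend it by zero. ∎

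Theorems 1 and 2 follow from Theorem 3 and Proposition 1.

**Remark 1.** Part (c) explains why existence fails. The principal with the more memorable item can keep the audience large by taking an early lead. Her rival has committed to spending that declines with $N_*$, so the larger audience is cheap to win later. Above $\rho_*$, the later gain exceeds the early expense.

## IV. Minor Agents' Response

From now on $a$ and $b$ are nonnegative elements of $L^2$. Define

$$E(s,t)=\exp\Big(-\frac1\varepsilon\int_s^t\sigma\Big),\quad \mathcal Tf(t)=\frac1\varepsilon\int_0^tE(s,t)f(s)\,ds,\quad \mathcal T^*f(s)=\frac1\varepsilon\int_s^TE(s,t)f(t)\,dt.$$

Call a pair of policies *$D$-mixing* if $E(s,t)\le De^{-(t-s)/(D\varepsilon)}$ for all $s\le t$. One principal can enforce this property whatever the other does. For such a pair, $\mathcal T$ and $\mathcal T^*$ have norm at most $D^2$ on every $L^q$. Direct integration also gives

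$$\mathcal T\sigma\le1,\qquad \int_t^T\sigma\,\mathcal T^*f\le\int_t^Tf\quad\text{for } f\ge0. \tag{6}$$

In this section all pairs are $D$-mixing and $\varepsilon$ is small. The required smallness and all constants depend only on $D$ and the model data. Functions of $x$ belong to the Banach space of bounded Borel functions.

**Lemma 1 (Linear estimates).** *Write $(a_K,a_I)=(a,b)$, and let $q\in[1,\infty]$. If $\pi=(\pi_K,\pi_I)$ and $\nu$ vanish at $0$ and*

$$\varepsilon\dot\pi_j=a_j\nu-\sigma\pi_j+f_j+\varepsilon O(|\pi|+|\nu|),\qquad \dot\nu=f_0+O(|\pi|+|\nu|),$$

*then $\|\nu\|_\infty\le C\|f\|_1$ and $\|\pi\|_q\le C\|f\|_q$. If $\omega=(\omega_K,\omega_I)$ and $\zeta$ vanish at $T$ and*

$$-\varepsilon\dot\omega_j=-\sigma\omega_j+g_j+O(|\zeta|+\varepsilon|\omega|),\qquad -\dot\zeta=-a\omega_K-b\omega_I+g_0+O(|\zeta|+\varepsilon|\omega|),$$

*then $\|\zeta\|_\infty\le C\|g\|_1$ and $\|\omega\|_q\le C\|g\|_q$.*

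*Proof.* Let $\nu^\sharp(t)=\sup_{s\le t}|\nu(s)|$. By (6),

$$|\pi_j|\le\nu^\sharp+\mathcal T\big[|f|+C\varepsilon(|\pi|+|\nu|)\big].$$

Integrate over $[0,t]$, absorb the term $\varepsilon|\pi|$, and insert the result in the equation for $\nu$. This gives $\nu^\sharp(t)\le C\|f\|_1+C\int_0^t\nu^\sharp$. Grönwall's inequality bounds $\nu$, and the displayed inequality then bounds $\|\pi\|_q$.

Similarly, $|\omega_j|\le\mathcal T^*[|g|+C(|\zeta|+\varepsilon|\omega|)]$. By (6) and absorption, $\int_t^T(1+\sigma)|\omega|\le C\int_t^T(|g|+|\zeta|)$. We conclude in the same way. ∎

We next write the forward-backward system of [1] in fast and slow variables. Let $u$ be an agent's value function against given aggregates $Z\in[0,\bar A]^2$. Set $v_j=(u_j-u_S)/\varepsilon$ for $j=K,I$, and $z=u_R-u_S$. Define

$$
\begin{gathered}
\ell_S=-\varepsilon\beta_S(Z_Kv_K+Z_Iv_I),\\
\ell_K=\phi_K+\varepsilon\beta_KZ_I(v_K-v_I),\qquad \ell_I=\phi_I+\varepsilon\beta_IZ_K(v_I-v_K).
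\end{gathered}
$$

Let $H_j$ be the minimum, and $\theta_j$ the minimizer, of $\frac12(1-\alpha)^2-\alpha\ell_j$ over $[0,\bar A]$. In state $R$ the optimal control is $1$. The Kolmogorov and Hamilton–Jacobi–Bellman equations become, for $j=K,I$,

$$\varepsilon\dot p_j=a_jn-\sigma p_j+\varepsilon(G_j-\mu_jp_j),\qquad \dot n=\eta(1-n)-\mu_Kp_K-\mu_Ip_I, \tag{7}$$

$$-\varepsilon\dot v_j=-\sigma v_j+\mu_j(z-\varepsilon v_j)+H_j-H_S,\qquad -\dot z=-\eta z-av_K-bv_I-H_S. \tag{8}$$

The terminal conditions are $v(T)=0$ and $z(T)=0$. Here $p_S=n-p_K-p_I$,

$$G_K=\beta_S\theta_Sp_SZ_K+\beta_I\theta_Ip_IZ_K-\beta_K\theta_Kp_KZ_I,$$

and $G_I$ is obtained by exchanging $K$ and $I$.

Write $p=(p_S,p_K,p_I)$. Let $\partial_e$ denote differentiation with respect to $a$ in a direction $e$ with $\|e\|\le1$. Let $\partial_\chi$ denote differentiation with respect to $\phi_K$ in a direction $\chi\in\operatorname{span}\{\chi_i\}$ with $\|\chi\|_\infty\le1$.

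**Lemma 2 (Unique and smooth response).** *There is exactly one GGNE. It depends smoothly on the policies, and*

$$
\begin{aligned}
&\|v\|_\infty+\|\partial_e(p,v)\|_2+\|\partial_en\|_\infty+\|\partial_e^2(p,v)\|_1+\|\partial_e^2n\|_\infty\le C,\\
&\|\partial_\chi v\|_\infty+\|\partial_\chi^2v\|_\infty+\|\partial_e\partial_\chi v\|_2\le C,\qquad \|\partial_ep\|_1\le C\|e\|_1,\\
&\|\partial_\chi p\|_\infty+\|\partial_e\partial_\chi p\|_2\le C\varepsilon,\qquad \|\partial_\chi^2p\|_\infty\le C\varepsilon^2 .
\end{aligned}
$$

*Proof.* **Step 1: reduction to (7)–(8).** Running costs are bounded. Hence $u$, $\ell$ and $H$ are bounded uniformly over all $Z\in[0,\bar A]^2$, and (8) gives $|v|\le C_1$. Since $\bar A>1+\bar\phi$, the minimizers are interior:

$$\theta_j=1+\ell_j,\qquad H_j=-\ell_j-\ell_j^2/2.$$

The excess cost of any feedback is the expected integral of its Hamiltonian gap. In a GGNE, each agent therefore uses $\theta_j$ at almost every time at which $p_j>0$. By Fubini's theorem,

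$$Z_j=W\big[(1+\ell_j)p_j\big],\qquad j=K,I, \tag{9}$$

for almost every $t$. Conversely, a solution of (7)–(9) with $Z\in[0,\bar A]^2$ is a GGNE.

Equation (9) is affine in $Z$, with a linear part of norm $O(\varepsilon)$. Solving it by a Neumann series makes $Z,\theta,G,H$ smooth functions of $(p,\varepsilon v,\phi)$, with derivatives bounded uniformly in $\varepsilon$. At $\varepsilon v=0$,

$$\theta=(1,1+\phi_K,1+\phi_I),\qquad Z_j=(1+\phi_j)Wp_j. \tag{10}$$

In particular $G$ is affine in $\phi_K$ there, so $\partial^2G/\partial\phi_K^2=O(\varepsilon)$.

**Step 2: contraction.** Given a continuous $v$ with $|v|\le C_1$, solve (7) and (9). The solution is global and consists of probabilities. To see this, first replace $Z$ by its positive part in the jump rates, so that (7) is a Kolmogorov equation. Then $p\ge0$, and (9) gives $Z\in[0,\bar A]^2$.

Solve the agents' problem against this $Z$ to obtain $\tilde v$, with $|\tilde v|\le C_1$. For the difference $\Delta$ between two such constructions, Lemma 1 gives successively

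$$\|\Delta p\|_\infty\le C\varepsilon^2\|\Delta v\|_\infty,\qquad \|\Delta Z\|_\infty\le C\varepsilon\|\Delta v\|_\infty,\qquad \|\Delta\tilde v\|_\infty\le C\|\Delta Z\|_\infty .$$

Thus $v\mapsto\tilde v$ is a contraction, and the GGNE exists and is unique.

**Step 3: derivatives.** Linearize (7)–(8) and add sources $f,g$ as in Lemma 1. The forward equations receive an extra input $O(\varepsilon^2|\omega|)$, and the backward equations receive $O(|\pi|+|\nu|)$. Solving them alternately is a contraction with factor $O(\varepsilon^2)$. The linearized system is therefore uniquely solvable, with

$$\|\pi\|_q+\|\nu\|_\infty\le C\big(\|f\|_q+\varepsilon^2\|g\|_q\big),\qquad \|\omega\|_q+\|\zeta\|_\infty\le C\big(\|f\|_q+\|g\|_q\big). \tag{11}$$

For fixed $\varepsilon$, the integral form of (7)–(8) is smooth on continuous paths and $L^2$ policies. Its linearization is invertible, because subtracting a continuous right-hand side from the unknown leaves the system just solved, with $L^2$ sources. The implicit function theorem gives smoothness.

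Differentiating (7)–(8) produces sources of the following sizes. Each row uses the bounds obtained from the earlier rows.

| Derivative | $q$ | Size of $f$ in $L^q$ | Size of $g$ in $L^q$ |
|---|---|---|---|
| $\partial_e$ | $1,2$ | $O(\Vert e\Vert_q)$ | $O(\Vert e\Vert_q)$ |
| $\partial_e^2$ | $1$ | $O(1)$ | $O(1)$ |
| $\partial_\chi$ | $\infty$ | $O(\varepsilon)$ | $O(1)$ |
| $\partial_e\partial_\chi$ | $2$ | $O(\varepsilon)$ | $O(1)$ |
| $\partial_\chi^2$ | $\infty$ | $O(\varepsilon^2)$ | $O(1)$ |

In the second row, the sources are sums of products of two factors bounded in $L^2$. In the fourth, $|f|\le C|e||\partial_\chi p|+C\varepsilon|\partial_e(p,v)|$. The fifth uses $\partial^2G/\partial\phi_K^2=O(\varepsilon)$. Now (11) gives the stated bounds. ∎

**Lemma 3 (Equal efforts divide the audience).** *We have $|p_S(t)|\le E(0,t)+C\varepsilon$ and, for $j=K,I$,*

$$\|p_j-n_*/2\|_2+\|n-n_*\|_\infty\le C\big(\|a-b\|+\sqrt\varepsilon\big).$$

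*Proof.* The first bound follows from

$$\varepsilon\dot p_S=-\sigma p_S+\varepsilon\eta(1-n)-\varepsilon\beta_S\theta_S(Z_K+Z_I)p_S. \tag{12}$$

For the second, apply Lemma 1 to $\nu=n-n_*$ and

$$\pi_j=p_j-n_*/2-\big(p_j(0)-n(0)/2\big)E(0,\cdot).$$

The sources are $f_j=\pm(a-b)n_*/2+O(\varepsilon)$ and $f_0=O(E(0,\cdot))$. ∎

Let $M=P_K-P_I$. Averaging (7) and using the symmetry of $w$, we find

$$\varepsilon\frac d{dt}(N-M)=-\sigma(N-M)+2bN-\varepsilon\xi, \tag{13}$$

where

$$
\begin{gathered}
\xi=2\mu_IP_I-\eta(1-N)+\langle p_SU\rangle+2Y,\\
U=\beta_S\theta_S(Z_K-Z_I),\qquad Y=(\beta_I-\beta_K)\big\langle\theta_Kp_K\,W(\theta_Ip_I)\big\rangle .
\end{gathered}
$$

The term $Y$ is the net flow from $I$ to $K$ caused by meetings. With $k=\mathcal T^*1$, integration of (13) gives the exact formula

$$F=\int_0^TN(1-2bk)-\varepsilon\big(N(0)-M(0)\big)k(0)+\varepsilon\int_0^Tk\xi. \tag{14}$$

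The next lemma shows that rapidly oscillating advertising brings no advantage in the limit.

**Lemma 4 (Limits).** *Let $\varepsilon\to0$ along $D$-mixing pairs with $a_\varepsilon\rightharpoonup a$ and $b_\varepsilon\rightharpoonup b$ in $L^2$. Then $a+b\ge1/D$. Along a subsequence, $N\to N^m$ uniformly and $M\rightharpoonup mN^m$ for some $m$ with $|m|\le1$. Moreover:*

*(a) If $b_\varepsilon$ converges strongly, then $m\le(a-b)/(a+b)$. If $a_\varepsilon$ converges strongly, the reverse inequality holds.*

*(b) If both converge strongly, then $\mathcal Tf$ and $\mathcal T^*f$ converge to $f/(a+b)$ in $L^2$ for every $f\in L^2$.*

*Proof.* Write $\sigma=a+b$ for the limit. Mixing gives $\int_s^t\sigma_\varepsilon\ge(t-s)/D-\varepsilon\log D$, so $\sigma\ge1/D$. We also have $|M|\le N$ and

$$\dot N=\eta(1-N)-\mu(N-P_S)+\delta M,$$

with $\|P_S\|_1\to0$. Compactness gives the convergence of $N$ and $M$.

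Write $E(s,s+\varepsilon\tau)=e^{-\Sigma_\varepsilon}$, where $\Sigma_\varepsilon(s,\tau)=\int_0^\tau\sigma_\varepsilon(s+\varepsilon\tau')\,d\tau'$. On compact rectangles in $[0,T)\times[0,\infty)$, the function $\Sigma_\varepsilon$ converges to $\tau\sigma(s)$ weakly in $L^2$, and strongly if $\sigma_\varepsilon$ converges strongly. Dominated convergence proves (b) for $\mathcal T^*$ and continuous $f$. Density and time reversal give the rest of (b).

For (a), equation (13) gives $N-M\ge2\mathcal T[b_\varepsilon N]-C\varepsilon$. For continuous $f\ge0$,

$$\int_0^Tf\,\mathcal T[b_\varepsilon N]=\int_0^T\!\!\int_0^{(T-s)/\varepsilon}b_\varepsilon(s)N(s)f(s+\varepsilon\tau)e^{-\Sigma_\varepsilon}\,d\tau\,ds .$$

Restrict to a compact rectangle and use $e^{-\Sigma}\ge e^{-\tau\sigma}(1+\tau\sigma-\Sigma)$. Passing to the limit and then enlarging the rectangle gives the lower bound $\int fbN^m/\sigma$. Hence $1-m\ge2b/\sigma$. The other inequality follows by symmetry. ∎

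In particular, a principal with no rival obtains $m=1$ in the limit from any constant $a>0$. She can thus win the whole audience at arbitrarily small expense, in contrast with Theorem 2.

## V. Equilibrium Between the Principals

### A. Local Analysis

Call the model *balanced* if $\beta_K=\beta_I$ or $w=0$ almost everywhere. In that case $Y\equiv0$. We state the next result for principal $K$. Exchanging $K$ and $I$ replaces $(L,\delta)$ by $(-L,-\delta)$ and gives the version for principal $I$.

**Proposition 2 (Local structure).** *For every $D$ there are $r_0,\varepsilon_0>0$ with the following properties. Let $\varepsilon<\varepsilon_0$, and consider a $D$-mixing pair with $\|a-a_*\|\le r_0$, $\|b-a_*\|\le r_0$ and any rewards.*

*(a) $\partial_e^2L\le-(1-\kappa)\|e\|^2$.*

*(b) At $a=b=a_*$, $\ |\partial_eL|\le C_*\sqrt\varepsilon\,\|e\|$, where $C_*>0$ does not depend on $D$.*

*(c) In the balanced case, the Hessian of $L$ in $(a,\phi_K)$ is negative definite. Otherwise, $\partial_{\chi_i}L$ is nonzero and has the sign of $\beta_I-\beta_K$ for every $i$.*

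*Proof.* For (a) and (c) it suffices to consider sequences with $\varepsilon\to0$ and $a,b\to a_*$ in $L^2$. By Lemmas 3 and 4, along such a sequence $N\to N_*$ uniformly, and

$$p_j\to n_*/2\ \ (j=K,I),\qquad k\to1/\sigma_*,\qquad 1-2bk\to0\qquad\text{in }L^2. \tag{15}$$

The function $k$ is bounded. We have $\partial_ek=-\mathcal T^*[ek]$, which is bounded in $L^2$, and $\partial_e^2k=-2\mathcal T^*[e\,\partial_ek]$, which is bounded in $L^1$. Explicitly,

$$\partial_e^2k(s)=\int_0^{(T-s)/\varepsilon}E(s,s+\varepsilon\tau)\Big(\int_0^\tau e(s+\varepsilon\tau')\,d\tau'\Big)^2d\tau\ge0. \tag{16}$$

**Step 1: concavity in advertising.** Take unit directions $e=e_\varepsilon$, and pass to a subsequence with $e\rightharpoonup\bar e$. By (14), (15), Lemma 2 and $N(0)\ge M(0)$,

$$\partial_e^2F\le-4\int b\,\partial_eN\,\partial_ek-2\int bN\,\partial_e^2k+o(1). \tag{17}$$

On compact rectangles, the inner integral in (16) converges weakly to $\tau\bar e(s)$, and the weight $bNE$ converges in measure. Egorov's theorem and weak lower semicontinuity give

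$$\liminf\,2\int bN\,\partial_e^2k\ge2\int_0^T a_*N_*\bar e^2\int_0^\infty\tau^2e^{-\sigma_*\tau}d\tau\,ds=2\|\bar e\|^2. \tag{18}$$

The functions $\partial_eN$ are bounded in $H^1$, so we may assume that they converge uniformly to some $\nu$. By (7), up to errors of order $\varepsilon$ in $L^2$,

$$\partial_eP_K=\mathcal T\big[a\,\partial_eN+e(N-P_K)\big],\qquad \partial_eP_I=\mathcal T\big[b\,\partial_eN-eP_I\big].$$

Lemma 4(b) and duality yield

$$\partial_eP_K\rightharpoonup\tfrac12(\nu+\sigma_*\bar e),\qquad \partial_eP_I\rightharpoonup\tfrac12(\nu-\sigma_*\bar e),\qquad \partial_ek\rightharpoonup-\bar e/\sigma_*^2 .$$

Hence $\dot\nu=-(\eta+\mu)\nu+\delta\sigma_*\bar e$, and $y=\nu/\sigma_*$ solves

$$\dot y=-\Big(\eta+\mu+\frac{\dot N_*}{2N_*}\Big)y+\delta\bar e,\qquad y(0)=0.$$

Since $\dot N_*\ge-\mu N_*$, the damping coefficient is at least $\mu/2$. Thus $\|y\|\le2\kappa\|\bar e\|$. The first term in (17) converges to $2\int y\bar e$, which is at most $4\kappa\|\bar e\|^2$. Together with (18) and $\|\bar e\|\le1$, this gives

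$$\limsup\partial_e^2L\le(4\kappa-2)\|\bar e\|^2-2\le-2(1-\kappa).$$

This proves (a).

**Step 2: the gradient.** Let $a=b=a_*$. This pair has a mixing constant that depends only on the data. From (14),

$$\partial_eF=\int\partial_eN\,(1-\sigma_*k)+\int ek\,\mathcal T[\sigma_*N]+\varepsilon\big(N(0)-M(0)\big)\mathcal T^*[ek](0)+O(\varepsilon).$$

Integration by parts gives

$$|k-1/\sigma_*|\le C\big(E(\cdot,T)+\varepsilon\big),\qquad |\mathcal T[\sigma_*N]-N|\le C\big(E(0,\cdot)+\varepsilon\big).$$

Both errors are $O(\sqrt\varepsilon)$ in $L^2$, as is $N-N_*$. The third term in $\partial_eF$ is bounded by $C\int E(0,\cdot)|e|=O(\sqrt\varepsilon)$. Hence $\partial_eF=2\int a_*e+O(\sqrt\varepsilon)$, which proves (b).

**Step 3: rewards, unbalanced case.** By Lemma 2 and (10), $\partial_\chi N=O(\varepsilon)$ and

$$\partial_\chi\xi=2(\beta_I-\beta_K)\chi(1+\phi_I)\langle p_KWp_I\rangle+O(\varepsilon+|p_S|).$$

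Since $k$ does not depend on the rewards, (14) and (15) give

$$\frac1\varepsilon\partial_{\chi_i}L=\frac{\beta_I-\beta_K}2\int_0^T\chi_i(1+\phi_I)\frac{\langle n_*Wn_*\rangle}{\sigma_*}\,dt+o(1).$$

The integral is bounded below by a positive constant, because $n_*>0$ and $w$ is not almost everywhere zero.

**Step 4: rewards, balanced case.** Lemma 3 gives $\|p_S\|_1=O(\varepsilon)$ and $\|p_S\|_2=O(\sqrt\varepsilon)$. Differentiating (12), we get

$$\|\partial_ep_S\|_1\le C(\|ep_S\|_1+\varepsilon)=O(\sqrt\varepsilon),\qquad \|\partial_\chi p_S\|_1\le C\varepsilon(\varepsilon+\|p_S\|_1)=O(\varepsilon^2).$$

Since $Y=0$, we have $\langle G_j\rangle=\beta_S\langle\theta_Sp_SZ_j\rangle$, so $\|\varepsilon\,\partial_\chi\langle G_j\rangle\|_1=O(\varepsilon^2)$. Lemma 1, applied to the derivative of the average of (7), gives $\|\partial_\chi N\|_\infty=O(\varepsilon^2)$.

By Lemma 2 and (10), $U$ and $\partial_\chi U$ are bounded, $\partial_eU$ and $\partial_e\partial_\chi U$ are bounded in $L^2$, and $\partial_\chi^2U=O(\varepsilon)$. The product rule now gives

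$$\|\partial_\chi\xi\|_2+\|\partial_e\partial_\chi\xi\|_1=O(\sqrt\varepsilon),\qquad \|\partial_\chi^2\xi\|_1=O(\varepsilon^2).$$

Inserting these bounds and (15) into (14), we obtain

$$
\begin{aligned}
\partial_e\partial_\chi F&=\int\big[(1-2bk)\,\partial_e\partial_\chi N-2b\,\partial_\chi N\,\partial_ek+\varepsilon\,\partial_ek\,\partial_\chi\xi+\varepsilon k\,\partial_e\partial_\chi\xi\big]=o(\varepsilon),\\
\partial_\chi^2F&=\int\big[(1-2bk)\,\partial_\chi^2N+\varepsilon k\,\partial_\chi^2\xi\big]=o(\varepsilon^2).
\end{aligned}
$$

All norms on $\operatorname{span}\{\chi_i\}$ are equivalent. The Hessian of $L$ in a direction $(e,\chi)$ is therefore at most

$$-(1-\kappa)\|e\|^2-2\varepsilon^2\|\chi\|^2+o(1)\big(\|e\|^2+\varepsilon^2\|\chi\|^2\big).$$

This completes (c). ∎

### B. Existence and Uniqueness

*Proof of Theorem 3(a).* By the hypothesis and Proposition 1(a), both $\Gamma_\delta$ and $\Gamma_{-\delta}$ are negative away from $0$. We first allow all nonnegative $L^2$ advertising policies.

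**Step 1: a restricted game.** Let $C_2=5C_*/(1-\kappa)$ and

$$\mathcal B=\{a\ge0:\|a-a_*\|\le C_2\sqrt\varepsilon\}.$$

Put $\gamma=\min a_*$. For $b\in\mathcal B$ and $\tau=(t-s)/\varepsilon$,

$$\frac1\varepsilon\int_s^tb\ge\gamma\tau-C_2\sqrt\tau\ge\frac{\gamma\tau}2-\frac{C_2^2}{2\gamma}.$$

Hence, for some $D$ independent of $\varepsilon$, every pair with at least one effort in $\mathcal B$ is $D$-mixing. We use Proposition 2 with this $D$.

Restrict both efforts to $\mathcal B$. In the unbalanced case, also fix the rewards at the values stated in Theorem 2. For small $\varepsilon$, the function $L$ is then continuous and concave-convex on a product of nonempty, closed, bounded, convex subsets of Hilbert spaces. Such a function has a saddle point [13, Ch. VI, Prop. 2.1]. Denote it by $(\hat\lambda_K,\hat\lambda_I)$, with efforts $\hat a,\hat b$ and value $\hat L$.

**Step 2: the restriction on efforts is slack.** Fix the rewards at their saddle values, and put $d_K=\|\hat a-a_*\|$ and $d_I=\|\hat b-a_*\|$. By the saddle property and Proposition 2(a),(b),

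$$0\le L(\hat a,a_*)-L(a_*,\hat b)\le C_*\sqrt\varepsilon\,(d_K+d_I)-\frac{1-\kappa}2(d_K^2+d_I^2).$$

Thus $\max(d_K,d_I)\le4C_*\sqrt\varepsilon/(1-\kappa)<C_2\sqrt\varepsilon$.

It follows that $\hat\lambda_K$ is the unique best response to $\hat\lambda_I$ among all policies with $\|a-a_*\|\le r_0$. In the balanced case, it is a local maximum of a strictly concave function on that convex set. In the unbalanced case, Proposition 2(c) shows that moving any other reward to $\hat\phi_K$ strictly increases $L$, and strict concavity in $a$ then applies.

**Step 3: no distant deviation is profitable.** Lemma 3 gives $\hat L=O(\sqrt\varepsilon)$. Suppose that, along a sequence $\varepsilon\to0$, there are policies $\lambda_K\ne\hat\lambda_K$ with $L(\lambda_K,\hat\lambda_I)\ge\hat L$. Their efforts $a_\varepsilon$ are bounded in $L^2$, since $|F|\le T$. Pass to a subsequence on which $a_\varepsilon\rightharpoonup a$, the norms converge, and the conclusions of Lemma 4 hold.

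Since $\hat b\to a_*$, Lemma 4(a) gives $a\ge a^m\ge0$. By (2),

$$0\le\lim L(\lambda_K,\hat\lambda_I)=\Gamma_\delta(m)-\big(\lim\|a_\varepsilon\|^2-\|a^m\|^2\big).$$

The bracket is nonnegative. Hence $m=0$, $a\ge a_*$ and $\lim\|a_\varepsilon\|=\|a_*\|$. It follows that $a_\varepsilon\to a_*$ strongly, which contradicts Step 2.

The same argument applies to principal $I$, with $\Gamma_{-\delta}$. For small $\varepsilon$ we therefore have

$$L(\lambda_K,\hat\lambda_I)<\hat L<L(\hat\lambda_K,\lambda_I)\qquad\text{for all }\lambda_K\ne\hat\lambda_K,\ \lambda_I\ne\hat\lambda_I. \tag{19}$$

Every pair in (19) is $D$-mixing and so has a unique GGNE. Thus $(\hat\lambda_K,\hat\lambda_I)$ is a DSGE under every selection rule.

**Step 4: uniqueness.** In any coarse correlated equilibrium, consider the deviations to $\hat\lambda_K$ and to $\hat\lambda_I$. They give

$$\mathbb E\,L(\hat\lambda_K,\lambda_I)\le\mathbb E\,L(\lambda_K,\lambda_I)\le\mathbb E\,L(\lambda_K,\hat\lambda_I).$$

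By (19), $(\lambda_K,\lambda_I)=(\hat\lambda_K,\hat\lambda_I)$ almost surely.

**Step 5: regularity and asymptotics.** By Lemma 2, $\partial_eF=\int\mathfrak ge$ for a function $\mathfrak g$ with $|\mathfrak g|\le C$. The first-order condition is $\hat a=\mathfrak g^+/2$. Hence $\hat a\le C$, and likewise $\hat b\le C$.

For fixed $\varepsilon$, the linearized system now has the form $\dot y=\mathcal A(t)y+e(t)\mathfrak b(t)$, with $\mathcal A$ bounded and $\mathfrak b$ Lipschitz. Its fundamental solution $\mathcal U$ and the inverse $\mathcal U^{-1}$ are Lipschitz, and

$$y(t)=\mathcal U(t)\Big[y(0)+\int_0^te\,\mathcal U^{-1}\mathfrak b\Big].$$

Because the boundary value problem is well posed, $y(0)$ is a bounded linear function of $\int_0^Te\,\mathcal U^{-1}\mathfrak b$. Substituting in $\partial_eF$ and applying Fubini's theorem shows that $\mathfrak g$ is Lipschitz. So $\hat a$ is Lipschitz, and likewise $\hat b$. The equilibrium thus belongs to each class in Assumption 1(iii), and Steps 3 and 4 apply within that class.

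Finally, the estimates of Theorem 2 follow from $\hat a,\hat b\in\mathcal B$ and Lemma 3. The statement on rewards holds by construction. ∎

**Remark 2.** By (19), the conclusion persists under any advertising cap $\bar\psi\ge C/\sqrt c$. Also, Steps 1 and 2 do not use the sign of $\Gamma$. A strict local equilibrium therefore exists at small cost for every $\rho$, so the failure in Theorem 1(ii) cannot be detected from first- or second-order conditions.

### C. Nonexistence

*Proof of Theorem 3(b).* By symmetry and Proposition 1(a), we may assume $\delta>0$. Suppose that DSGEs exist along a sequence $\varepsilon\to0$, with efforts $a_\varepsilon,b_\varepsilon$ and values $L_\varepsilon$. We do not assume that these pairs are mixing. Each deviation below is bounded away from zero, so it produces a mixing pair, which is admissible for small $\varepsilon$. Rewards are left unchanged.

Comparison with the constant effort $1$ gives $\|a_\varepsilon\|^2\le3T$ and $\|b_\varepsilon\|^2\le3T$.

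**Step 1: the value is asymptotically nonpositive.** Let $I$ deviate to $a_\varepsilon+\tau$, for a fixed $\tau>0$. By (7),

$$\varepsilon\dot M=-\sigma M-\tau N+O(\varepsilon),$$

so $F\le C_\tau\varepsilon$. Hence $L_\varepsilon\le C_\tau\varepsilon+2\tau\|a_\varepsilon\|_1+\tau^2T$. Letting $\varepsilon\to0$ and then $\tau\to0$ gives $\limsup L_\varepsilon\le0$.

**Step 2: principal $I$ must approach $a_*$.** Let $K$ deviate to $a_*$. Pass to a subsequence on which $b_\varepsilon\rightharpoonup b$, the norms converge, and the conclusions of Lemma 4 hold. Proposition 1(a), Lemma 4(a) and convexity in $b$ give

$$\int mN^m\ge\int mN_*\ge\int N_*\frac{a_*-b}{a_*+b}\ge-2\int a_*(b-a_*).$$

Consequently,

$$0\ge\limsup L_\varepsilon\ge\lim L(a_*,b_\varepsilon)\ge\lim\|b_\varepsilon-a_*\|^2 .$$

**Step 3: a profitable deviation.** Choose $m$ with $\Gamma_\delta(m)>0$. Truncating $m$ towards $0$ does not increase $h(m)$. After truncation and smoothing, we may therefore assume that $m$ is smooth and $\max|m|<1$. Then $a^m$ is smooth and positive. Step 2 and Lemma 4(a) give

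$$L_\varepsilon\ge L(a^m,b_\varepsilon)\longrightarrow\Gamma_\delta(m)>0,$$

which contradicts Step 1. ∎

## VI. Conclusion and Future Work

Under Assumption 1 and with cheap regulation, the competition between two principals over a networked population reduces to a scalar control problem. Up to the ratio $\rho_*$, the game has a unique equilibrium, which in the limit divides the audience evenly and costs each principal a quarter of the total audience time. Above that ratio, pure equilibrium disappears on long horizons when uninterested agents do not return.

Our bound $c_0$ comes from compactness arguments and is not explicit. We have not treated moderate costs, a fixed advertising cap, agent-dependent rates, or infinite-dimensional reward classes. It would also be of interest to describe mixed equilibria above the threshold.

## Appendix

### A. The Lower Bound $\kappa_*\ge6/7$

Let $\kappa=6/7$. The derivative of $m/(1-m)^2$ is $\Pi(m)=(1+m)/(1-m)^3$, which increases from $0$ to $\infty$ on $[-1,1)$. Hence

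$$\mathcal H(m):=\max_{m'\in[-1,1)}m'\big[\Pi(m)-(1-m')^{-2}\big]=\frac{2m^2}{(1-m)^3},\qquad \mathcal H'=m\Pi',\qquad \frac{\Pi'}\Pi=\frac{4+2m}{1-m^2}.$$

Define

$$r(m)=\begin{cases}\sqrt{\Pi(m)},&-1<m\le0,\\ (1-s(m))\,\Pi(m),&0\le m<1,\end{cases}\qquad s(m)=\frac{3\kappa m}{1+2m}.$$

For $0<m<1$, we claim that

$$\frac{s}{1-s}\,r'\ge\kappa m\Pi'. \tag{20}$$

This is equivalent to $(s-\kappa m)(1-s)(4+2m)\ge ss'(1-m^2)$. After substitution it becomes

$$(1+2m)(7-4m)(4+2m)\ge27(1+m),$$

that is, $1+27m\ge12m^2+16m^3$. This holds on $[0,1]$, since $28m$ lies between the two sides.

By (20) and $1-s\ge1/7$, the map $r$ is an increasing bijection from $(-1,1)$ onto $(0,\infty)$. Define $\bar V\in C^1(0,\infty)$ by $\bar V(1)=0$ and

$$r\big(1+\kappa\bar V'(r)\big)=\Pi(m)\quad\text{at } r=r(m).$$

We show that $\bar V(r(m))\ge\mathcal H(m)$. For $m\ge0$, this follows by integrating (20). For $m=-j\le0$, we have $\bar V(r)=(1-r)^2/(2\kappa)\ge(1-r)^2/2$. The required bound $1-r\ge\sqrt{2\mathcal H}$ follows from

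$$2j+\sqrt{1-j}\le1+\tfrac32j\le(1+j)^{3/2}.$$

Thus $\bar V\ge0$. For any control $m_t<1$, with $r_t=e^{\kappa X_t}$, the definition of $\mathcal H$ gives

$$\frac d{dt}\big[e^{-t}\bar V(r_t)\big]+e^{-t}m_t\big[r_t-(1-m_t)^{-2}\big]\le0.$$

Integration yields $V_\kappa(1)\le\bar V(1)=0$.

### B. The Upper Bound $\kappa_*<21/22$

Let $\kappa=21/22$, $y_t=\frac13e^{\kappa t/3}$ and $m=y/(1+y)$. Then

$$e^{\kappa X_t}=\frac{27}{64}(1+y_t)^3,\qquad \frac{m}{(1-m)^2}=y(1+y).$$

The integrals $\int_0^\infty e^{-t}y_t^i\,dt$ for $i=1,2,3$ equal $\frac{22}{45}$, $\frac{11}{36}$ and $\frac{22}{27}$. As $T'\to\infty$, the integral in (3) at $r=1$ therefore tends to

$$\frac{27}{64}\Big(\frac{22}{45}+\frac{11}{18}+\frac{22}{27}\Big)-\Big(\frac{22}{45}+\frac{11}{36}\Big)=\frac{517}{640}-\frac{143}{180}=\frac{77}{5760}>0.$$

Hence $V_\kappa(1)>0$, and $\kappa_*<21/22$. ∎
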